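# Rate-Optimal On-Policy Actor-Critic with Log-Linear Policies for Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-policy actor-critic method learns from trajectories of its current policy and then discards them. In linear MDPs without coverage assumptions, the best known sample complexity of such methods is $\widetilde O(\epsilon^{-4})$. Lin et al. (2026a) obtain $\widetilde O(d^4H^8\epsilon^{-4})$ with a log-linear actor, provided that the policy features uniformly approximate all critic estimates. We improve this theorem in two ways. First, their actor with a new critic needs only $\widetilde O(dH^6\epsilon^{-2})$ trajectories, up to the same projection error term. This rate is optimal in both $d$ and $\epsilon$. Second, we remove the approximation assumption. A moment-matching actor that is log-linear in the $d$ features of the MDP finds an $\epsilon$-optimal policy from $\widetilde O(d^{17}H^{18}\epsilon^{-2})$ trajectories, with no projection error and no coreset. Both algorithms carry only the current policy from one batch to the next.

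## 1 Introduction

Policy optimization methods such as PPO (Schulman et al., 2017) run a parametric policy, update it on the resulting batch, and discard the batch. Most provably efficient exploration methods keep far more. In linear MDPs, they reach the $\epsilon^{-2}$ rate either by storing all past transitions (Jin et al., 2020; He et al., 2023; Sherman et al., 2023; Cassel and Rosenberg, 2024) or by storing and rerunning past policies (Zanette and Wainwright, 2022; Fan, 2026).

Liu et al. (2023) showed that on-policy exploration is possible. Their optimistic natural policy gradient (NPG) method needs $\widetilde O(\epsilon^{-4})$ trajectories, or $\widetilde O(\epsilon^{-3})$ if each batch is reused for many updates. Its policy is implicit, meaning that it is defined by the list of all past critics.

Lin et al. (2026a) made the policy explicit by projecting each update onto a log-linear class. Their on-policy rate is again $\epsilon^{-4}$. Their bound also contains a projection error that does not shrink with more data. To make it small, the policy features must approximate a nonlinear critic at every state-action pair. Both limitations persist in the extension to concave utilities by Lin et al. (2026b).

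**Table 1.** Trajectories needed to find an $\epsilon$-optimal policy, up to logarithmic factors. The MDP features $\phi$ have dimension $d$, and the policy features $x$ have dimension $d_x$.

| Algorithm | Data | Trajectories | Policy | Approximation assumption |
|---|---|---|---|---|
| Liu et al. (2023) | batch reuse | $d^2H^6\epsilon^{-3}$ | implicit | no |
| Cassel and Rosenberg (2024) | off-policy | $(d^3H^4+dH^5)\epsilon^{-2}$ | implicit | no |
| Lin et al. (2026a) | off-policy | $(d^4+d^2d_x)H^4\epsilon^{-2}$ | log-linear in $x$ | yes |
| Liu et al. (2023) | on-policy | $d^2H^7\epsilon^{-4}$ | implicit | no |
| Lin et al. (2026a) | on-policy | $d^4H^8\epsilon^{-4}$ | log-linear in $x$ | yes |
| **Theorem 6.1** | on-policy | $dH^6\epsilon^{-2}$ | implicit | no |
| **Theorem 6.1** | on-policy | $dH^6\epsilon^{-2}$ | log-linear in $x$ | yes |
| **Theorem 6.2** | on-policy | $d^{17}H^{18}\epsilon^{-2}$ | log-linear in $\phi$ | no |

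This leaves the following question.

> *Can an on-policy actor-critic method attain the $\epsilon^{-2}$ rate, and can it do so with a log-linear policy in the features of the MDP?*

The answer to both parts is yes.

**Contribution 1.** We give a critic whose bonus is proportional to the variance of the regression estimate, rather than its standard deviation (Section 5.1). Its errors cancel across episodes. As a result, $O(1/\epsilon)$ NPG steps with $O(1/\epsilon)$ trajectories each are enough (Theorem 6.1). The proof uses no covering argument.

**Contribution 2.** We replace logit matching with moment matching (Sections 4.2 and 4.3). This compresses a mixture of policies into one log-linear policy while retaining its state coverage. We also show that a small random change of the target moments makes that policy explore every feature direction available at the states it visits.

**Contribution 3.** Combining these two updates gives an on-policy method with $\epsilon^{-2}$ sample complexity in every linear MDP (Theorem 6.2). Every policy it executes has $dH$ parameters and costs $O(dH|\mathcal A|)$ operations per trajectory.

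## 2 Preliminaries

**Finite-Horizon Linear MDP.** The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, a fixed initial state $s_1$, kernels $\mathbb P_h$, and rewards $r_h(s,a)\in[0,1]$. Values are denoted by $V_h^\pi$, and $\pi^\star$ is an optimal policy.

**Definition 2.1** (Jin et al., 2020). The MDP is *linear* in known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, with $\|\phi\|\le1$, if $r_h=\phi^\top\upsilon_h$ and $\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\psi_h(\cdot)$. Writing $w_h(f)=\int f\,d\psi_h$, we require $\|\upsilon_h\|\le\sqrt d$, and $\|w_h(f)\|\le\sqrt d$ for every measurable $f:\mathcal S\to[0,1]$.

Thus $\mathbb P_hf=\phi^\top w_h(f)$. Taking $f=1$ shows that $\|\phi(s,a)\|\ge d^{-1/2}$.

**Learning Objective.** Fix $\epsilon,\delta\in(0,1)$. We seek a policy with $\mathrm{SubOpt}(\pi)=V_1^\star(s_1)-V_1^\pi(s_1)\le\epsilon$, with probability at least $1-\delta$. The uniform mixture of $\pi_1,\dots,\pi_K$ is denoted by $\overline\pi_K$. The notation $\widetilde O$ hides powers of $\log(dH|\mathcal A|/(\epsilon\delta))$.

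**Log-Linear Policy.** A policy is log-linear in features $x$ if $\pi_h(a\mid s)\propto\exp(x(s,a)^\top\theta_h)$. When $x=\phi$, we write $\pi(\theta)$ for this policy and $\pi_\vartheta$ for the one-step rule with parameter $\vartheta\in\mathbb R^d$. Define
$$\phi_\vartheta(s)=\sum_a\pi_\vartheta(a\mid s)\phi(s,a),\qquad q_{\vartheta,u}(s)=\sum_a\pi_\vartheta(a\mid s)\big(u^\top\phi(s,a)\big)^2 .$$
For a measure $\rho$, let $\rho(f)=\int f\,d\rho$. If $\rho_h$ is the law of $s_h$ under $\pi(\theta)$, then
$$\rho_{h+1}(f)=\rho_h(\phi_{\theta_h})^\top w_h(f).\tag{1}$$
Finally, $\mathrm{Clip}_I$ denotes projection onto the interval $I$.

## 3 A Memoryless On-Policy Framework

We use the on-policy protocol of Lin et al. (2026a, Algorithm 1), with the added restriction that the critic cannot be warm-started.

> **Algorithm 1: Memoryless on-policy actor-critic.** Start from the uniform policy $\pi_1$. For $k=1,2,\dots$:
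> 1. Draw a batch of $N$ independent trajectories from $\pi_k$.
> 2. Compute a critic from $\pi_k$ and this batch.
> 3. Compute $\pi_{k+1}$, then discard the batch and the critic.

Within a batch, $(s_{i,h},a_{i,h},r_{i,h})$ is step $h$ of trajectory $i$, and $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$.

**Parameters.** The rest of this section concerns only the moment-matching method. Let $c_0$ be a sufficiently large absolute constant, and set
$$\iota=\Big\lceil c_0\log\frac{3dH|\mathcal A|}{\epsilon\delta}\Big\rceil,\qquad \beta=d\iota,\qquad R=H\beta+1,\qquad N=\Big\lceil\frac{(H\beta)^{16}}{\epsilon^2}\Big\rceil,$$
$$\zeta=\sqrt{\beta/N},\qquad \kappa=\frac1{H^3\beta^2},\qquad \nu=\frac{\epsilon}{16HR},\qquad \tau=\frac1{8dHR}.$$
Constants in $O(\cdot)$ do not depend on $c_0$. These choices give
$$\iota\zeta\le\kappa\nu.\tag{2}$$

For a batch from $\pi(\theta)$, let $\widehat\rho_h$ be the empirical law of the states $s_{i,h}$, and put
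$$\Lambda_h=\beta I+\sum_i\phi_{i,h}\phi_{i,h}^\top,\qquad \widehat w_h(f)=\Lambda_h^{-1}\sum_i\phi_{i,h}f(s_{i,h+1}).$$
Let $\mathcal F$ be the class of functions
$$cg+(1-g)\,\mathrm{Clip}_I(\phi_\vartheta^\top w),\qquad\text{where } g(s)=\min\{1,\max_a\|M\phi(s,a)\|\}.$$
Here $c\in\{0,1\}$, the interval $I$ is $[0,1]$ or $[-2,2]$, $M$ is a $d\times d$ matrix, and $\|w\|,\|\vartheta\|,\|M\|_F\le N^3$.

**Definition 3.1** (Good Batch). A batch is *good* if the following hold for all $h$, all unit vectors $u$, all $\|\vartheta\|\le N^3$, and all $f\in\mathcal F$.

- (G1) $\|(\widehat\rho_h-\rho_h)(\phi_\vartheta)\|\le\zeta$ and $|(\widehat\rho_h-\rho_h)(\max_a|u^\top\phi(\cdot,a)|)|\le\zeta$.
- (G2) $\widehat\rho_h(q_{\vartheta,u})\le2\rho_h(q_{\vartheta,u})+\zeta^2$ and $\rho_h(q_{\theta_h,u})\le2\|u\|_{\Lambda_h}^2/N$.
- (G3) $\|\widehat w_h(f)-w_h(f)\|_{\Lambda_h}\le\beta/2$.

**Lemma 3.1.** For every fixed $\theta$, a batch is good with probability at least $1-\delta/(R(H+1))$.

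## 4 Instantiating the Actor: Projected NPG and Moment Matching

### 4.1 Projected Natural Policy Gradient

Our first method keeps the actor of Lin et al. (2026a):
$$\pi_{k+1/2,h}(a\mid s)\propto\pi_{k,h}(a\mid s)\exp\big(\eta\widehat Q_{k,h}(s,a)\big),\qquad \pi_{k+1}=\mathrm{Proj}(\pi_{k+1/2}).\tag{3}$$
Any projection whose outputs have full support is allowed. Their projection error can be written as
$$\varepsilon_{\rm proj}=\frac H\eta\sup_{k,h,s,a}\log\frac{\pi_{k+1/2,h}(a\mid s)}{\pi_{k+1,h}(a\mid s)}.\tag{4}$$
It is zero for implicit policies, where $\mathrm{Proj}$ is the identity. For their logit-matching projection, their Lemma 4.1 bounds it for any critic, in terms of the approximation and optimization errors.

### 4.2 Spreading a Log-Linear Policy

From now on, our second actor uses $x=\phi$. Such a policy may be unable to try every useful action. For example, suppose the features vary in one coordinate only, where they equal $-1,0,\dots,0,1$. Then one of the two extreme actions always has probability at most $1/(|\mathcal A|-2)$.

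Regression, however, needs only a large second moment in each direction. The next update achieves this while barely reducing the probability of any later state.

> **Algorithm 2: SPREAD at step $h$.**
> 1. Let $m_0=\widehat\rho_h(\phi_{\theta_h})$ and $\mathcal K=\frac1N\sum_i\mathrm{conv}\{\phi(s_{i,h},a):a\in\mathcal A\}$, a Minkowski average. Define
> $$\Psi(\vartheta)=\frac1N\sum_i\log\sum_a e^{\phi(s_{i,h},a)^\top\vartheta}+\frac{\zeta^2}2\|\vartheta\|^2.$$
> 2. Find $v_1,\dots,v_p\in\mathcal K$, with $p\le d$, such that every $v\in\mathcal K$ satisfies $v-m_0=\sum_jc_j(v_j-m_0)$ for some $|c_j|\le2$.
> 3. Draw $z$ uniformly from $[\tau,2\tau]^p$. Let $m(z)=m_0+\sum_jz_j(v_j-m_0)$, and let $\vartheta$ minimize $\Psi(\vartheta)-m(z)^\top\vartheta$.
> 4. If $\sum_j\|v_j-m_0\|_{(\nabla^2\Psi(\vartheta))^{-1}}\le d\sqrt\iota/\tau$, replace $\theta_h$ by $\vartheta$. Otherwise return to step 3.

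Step 2 asks for a 2-approximate barycentric spanner of $\mathcal K-m_0$ within its span. Awerbuch and Kleinberg (2008) compute one for any compact set using $\widetilde O(d^2)$ linear optimizations. Each optimization over $\mathcal K$ picks one greedy action per sampled state.

**Lemma 4.1** (Spreading). Suppose the batch is good and $\|\theta_h\|\le N$. Each draw is accepted with probability at least $1/2$, and the output satisfies $\|\vartheta\|\le N$. The state laws $\rho'$ of the new policy satisfy
$$\rho'_{h'}(f)\ge\Big(1-\frac1{4HR}\Big)\rho_{h'}(f)-\sqrt d\,\kappa\nu\quad\text{for all $h'$ and } f:\mathcal S\to[0,1].\tag{5}$$
Moreover, with $C=9d\sqrt\iota/\tau$, every unit vector $u$ satisfies
$$\rho_h\big(\max_a|u^\top\phi(\cdot,a)|\big)\le C\sqrt{\rho_h(q_{\vartheta,u})+\zeta^2}.\tag{6}$$

### 4.3 Mixing in a New Policy

By (1), the next state law depends on a policy only through its mean feature. A log-linear policy can match that mean without approximating any logits.

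Feature matching goes back to Abbeel and Ng (2004). Nachum and Yang (2021) observed that, in linear models, it frees log-linear behavior cloning from realizability. We use it to implement the mixture step of conservative policy iteration (Kakade and Langford, 2002).

The critic supplies a policy $\pi(\widetilde\theta)$, a weight $\alpha\in[0,1]$, and functions $g_h:\mathcal S\to[0,1]$. Imagine that a trajectory is *interrupted* with probability $g_h(s_h)$ on arrival at $s_h$. No trajectory is interrupted during data collection. Let $\mu_h$ be the law of $s_h$ under $\pi(\widetilde\theta)$, restricted to the event of no interruption before step $h$:
$$\mu_1=\delta_{s_1},\qquad \mu_{h+1}(f)=\mu_h\big((1-g_h)\phi_{\widetilde\theta_h}\big)^\top w_h(f).\tag{7}$$
Define $\widehat\mu_h$ by the same recursion with $\widehat w_h$ in place of $w_h$. It is a signed measure on the sampled states.

> **Algorithm 3: MIX.** For each $h$, define
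> $$\widehat\nabla_h(\vartheta)=(1-\alpha)\,\widehat\rho_h(\phi_\vartheta-\phi_{\theta_h})+\alpha\,\widehat\mu_h\big((1-g_h)(\phi_\vartheta-\phi_{\widetilde\theta_h})\big).$$
> Starting from $\vartheta=0$, repeat $\vartheta\leftarrow\vartheta-\widehat\nabla_h(\vartheta)$ until $\|\widehat\nabla_h(\vartheta)\|\le20\kappa\nu$, for at most $N$ steps. Call the result $\theta'_h$. Return $\theta'$.

**Lemma 4.2** (Mixing). Suppose the batch is good, $\|\theta_h\|\le N$ and $\|\widetilde\theta_h\|\le N^3$ for all $h$, and
$$\alpha\big\|(\widehat\mu_h-\mu_h)\big((1-g_h)\phi_\vartheta\big)\big\|\le2\kappa\nu\quad\text{for all $h$ and }\|\vartheta\|\le N^3.\tag{8}$$
Then $\|\theta'_h\|\le N$. For all $h$ and $f:\mathcal S\to[0,1]$, the state laws of $\pi(\theta')$ satisfy
$$\rho'_h(f)\ge(1-\alpha)\rho_h(f)+\alpha\mu_h(f)-25H\sqrt d\,\kappa\nu.$$

## 5 Instantiating the Critic: Variance Bonuses and Interruptions

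### 5.1 A Soft Critic with a Variance Bonus

This critic is paired with (3). Let $B=3H$, $\eta=1/B$, and $I_h=[-(H-h+1),\,2(H-h+1)]$. Following Liu et al. (2023), split a batch of $N=Hn$ trajectories into $H$ groups of size $n$.

> **Algorithm 4: Soft critic.** Set $\widehat V_{k,H+1}=0$. For $h=H,\dots,1$, with sums over $i$ restricted to group $h$, define
> $$\Sigma_{k,h}=\tfrac1nI+\sum_i\phi_{i,h}\phi_{i,h}^\top,\qquad \ell_{k,h}(s,a)=\|\phi(s,a)\|^2_{\Sigma_{k,h}^{-1}},$$
> $$\omega_{k,h}=\Sigma_{k,h}^{-1}\sum_i\phi_{i,h}\big(r_{i,h}+\widehat V_{k,h+1}(s_{i,h+1})\big),$$
> $$\widehat Q_{k,h}=\mathrm{Clip}_{I_h}\big(\phi^\top\omega_{k,h}+3B^2\ell_{k,h}+d/n\big),$$
> $$\widehat V_{k,h}(s)=\frac1\eta\log\sum_a\pi_{k,h}(a\mid s)\,e^{\eta\widehat Q_{k,h}(s,a)}.$$

Soft backups with bonuses appear in Moulin and Neu (2023), and the averaging of errors under KL regularization is studied by Vieillard et al. (2020). Squared-norm bonuses appear in adversarial learning (Bartlett et al., 2008; Luo et al., 2021). The intervals $I_h$ leave a margin of one on each side of the true backup, which keeps the clipping bias of second order.

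Let $\xi_{k,h}=r_h+\mathbb P_h\widehat V_{k,h+1}-\widehat Q_{k,h}$ be the Bellman error. Let $\mathbb E_{k,h}$ denote expectation given the earlier episodes, groups $h+1,\dots,H$, and the step-$h$ state-action pairs of group $h$.

**Lemma 5.1** (Exponential Optimism and Error Bound). For every $(s,a)$,
$$\mathbb E_{k,h}\,e^{\eta\xi_{k,h}(s,a)}\le1,\qquad \mathbb E_{k,h}\,e^{-\eta\xi_{k,h}(s,a)}\le1+13B\min\{1,\ell_{k,h}(s,a)\}+\frac{2d}n.$$

### 5.2 A Critic with Interruptions

This critic is paired with moment matching and uses the parameters of Section 3. Define
$$b_h(s)=\beta\max_a\|\phi(s,a)\|_{\Lambda_h^{-1}},\qquad g_h=\min\{1,b_h/\kappa\}.$$
At every state either $g_h=1$ or $b_h=\kappa g_h$. Hence
$$(1-g_h)b_h\le\kappa g_h.\tag{9}$$
Let $G(\pi)$ be the probability that $\pi$ is interrupted at some step. Interruptions are a state-level version of the contraction of Cassel and Rosenberg (2024). Rewarding them follows R-max (Brafman and Tennenholtz, 2002).

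> **Algorithm 5: Interruption critic in mode $\sigma\in\{0,1\}$.** Set $U_{H+1}=0$. For $h=H,\dots,1$, define
> $$\omega_h=\Lambda_h^{-1}\sum_i\phi_{i,h}\big(\sigma r_{i,h}/H+U_{h+1}(s_{i,h+1})\big),\qquad \widetilde\theta_h=N\omega_h,$$
> $$U_h=(1-\sigma)g_h+(1-g_h)\,\mathrm{Clip}_{[0,1]}\big(\phi_{\widetilde\theta_h}^\top\omega_h\big).$$
> Return $\widetilde\pi=\pi(\widetilde\theta)$ and $U=U_1(s_1)$.

Mode $0$ seeks interruptions, and mode $1$ seeks reward.

**Lemma 5.2.** On a good batch, $\|\widetilde\theta_h\|\le N^3$ and the following hold.

1. In mode $0$, $\sup_\pi G(\pi)\le2U$ and $G(\widetilde\pi)\ge U/2$.
2. In mode $1$, $\mathrm{SubOpt}(\widetilde\pi)\le2H\sup_\pi G(\pi)$.
3. For all $h$ and $\|\vartheta\|\le N^3$, we have $\|(\widehat\mu_h-\mu_h)((1-g_h)\phi_\vartheta)\|\le\kappa G(\widetilde\pi)$.

## 6 Sample Complexity Analysis

### 6.1 Optimal Dependence on Dimension and Accuracy

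**Theorem 6.1.** Run Algorithm 1 for $K$ episodes with the actor (3), the critic in Algorithm 4, and any batch size $N$ divisible by $H$. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\overline\pi_K)\le\frac{3H^2\log|\mathcal A|+8H\log(2/\delta)}K+\frac{486\,dH^4}N+\frac43\varepsilon_{\rm proj}.$$
Consequently, an $(\epsilon+\frac43\varepsilon_{\rm proj})$-optimal mixture is obtained from
$$KN=O\Big(\frac{dH^5\big(H\log|\mathcal A|+\log(2/\delta)\big)}{\epsilon^2}\Big)$$
trajectories.

*Proof sketch.* With soft backups, the gap between $V^\star$ and the critic consists of a telescoping log-ratio and Bellman errors. Exponential optimism bounds the sum of these errors over all episodes by $3H\log(2/\delta)$. We then compare the critic with the value of the *updated* policy. This costs only the on-policy mean of the bonus, which is of order $1/N$. Appendix D gives the proof.

**Comparison to Lin et al. (2026a) and Liu et al. (2023).** Theorem 6.1 has the same actor, performance measure and definition of projection error as Lin et al. (2026a, Theorem 6.1). It saves a factor of $d^3H^2\epsilon^{-2}$. To make $\varepsilon_{\rm proj}$ small, the policy features must now approximate our clipped quadratic critic instead of their Langevin critic.

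With implicit policies, no assumption is needed. The theorem then improves the on-policy bound of Liu et al. by $dH\epsilon^{-2}$, and their bound with batch reuse by $d/\epsilon$.

**Comparison to the lower bound.** Consider tabular MDPs with two actions, $S=2^D+2\ge6$ states, and $H\ge3D$. For $\epsilon\le H/24$ and $\delta\le1/16$, Domingues et al. (2021, Theorem 7) show that every $(\epsilon,\delta)$-correct algorithm needs at least $2SH^3\log(1/\delta)/(3456\epsilon^2)$ trajectories in expectation on some instance. These MDPs are linear with $d=2S$. The exponents of $d$ and $\epsilon$ in Theorem 6.1 are therefore optimal, even among off-policy algorithms.

### 6.2 Removing the Approximation Assumption

> **Algorithm 6: Moment-matching actor-critic.** Set $\theta=0$. For rounds $t=1,\dots,R$:
> 1. For $h=1,\dots,H$, draw a fresh batch from $\pi(\theta)$ and apply SPREAD at step $h$.
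> 2. Draw a fresh batch from $\pi(\theta)$ and run Algorithm 5 in mode $0$.
> 3. If $U\le4R\nu$, run Algorithm 5 in mode $1$ on this batch and return its policy.
> 4. Otherwise, set $\alpha=\nu/U$ and replace $\theta$ by the output of MIX on this batch.
>
> If no round returns a policy, return $\pi(\theta)$.

Each batch is used for one update, so this is an instance of Algorithm 1.

**Theorem 6.2.** In every linear MDP, Algorithm 6 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses at most
$$R(H+1)N=\widetilde O(d^{17}H^{18}\epsilon^{-2})$$
trajectories. The output and all executed policies are log-linear in $\phi$. Only $\theta\in\mathbb R^{dH}$ and the loop counters are retained between batches.

*Proof sketch.* After spreading, the current policy is rarely interrupted. If the algorithm does not stop, mixing moves probability onto states where interruptions occur. Later updates retain a constant fraction of this probability. By (1), each such round yields a mean feature that the earlier ones cover poorly. This can happen only $\widetilde O(d)$ times per step. Appendix E gives the proof.

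**Remark 6.1** (One policy explores the MDP). Rewards enter only in step 3, and Definition 3.1 does not involve them. The last batch, drawn from a single log-linear policy, therefore yields $\epsilon$-optimal policies simultaneously for all given rewards satisfying Definition 2.1. This policy takes the place of the stored policy covers of Agarwal et al. (2020) and Mhammedi et al. (2023).

**Remark 6.2** (Computation). Algorithm 6 evaluates features only at sampled states. The strongly convex problem in SPREAD need only be solved to distance $\zeta$ (Appendix B.1). The expected running time is thus polynomial in $d,H,|\mathcal A|,1/\epsilon$ and $\log(1/\delta)$.

**Comparison to Lin et al. (2026a).** Theorem 6.2 attains the $\epsilon$-dependence of their off-policy theorem using on-policy data. It needs neither their Assumptions 4.1 and 4.2 nor a coreset. Its powers of $d$ and $H$ are much larger, however. When their assumptions do hold, it beats their on-policy bound only for $\epsilon\lesssim d^{-13/2}H^{-5}$. It also concerns the returned policy and gives no regret bound.

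## 7 Conclusion

Discarding old data does not worsen the dependence on $d$ or $\epsilon$ in linear MDPs, up to logarithmic factors. The optimal dependence on $\epsilon$ remains attainable when every policy must be log-linear in the MDP features. Two gaps remain. Theorem 6.1 is a factor $H^3$ from the lower bound, and we do not know whether its linear dependence on $d$ is possible under the restrictions of Theorem 6.2.

## Appendix A: Good Batches (Proof of Lemma 3.1)

Let $L=\log(N/\delta)$. Increasing $c_0$ makes $L/\iota$ smaller than any prescribed constant. Give each of the $5H$ inequalities in Definition 3.1 failure probability $\delta/N$. This suffices because $5HR(H+1)\le N$.

**(G1) and (G2).** The functions $u^\top\phi_\vartheta$, $\max_a|u^\top\phi|$, $q_{\vartheta,u}$ and $(u^\top\phi)^2$ are bounded by one and are $O(1)$-Lipschitz in $(u,\vartheta)$. The parameter set has a $1/N$-net of log-cardinality $O(dL)$.

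Hoeffding's inequality and a union bound give uniform deviations of $O(\sqrt{dL/N})\le\zeta$, which proves (G1). For the last two classes, multiplicative Chernoff bounds show that the empirical and true means are each at most twice the other, plus $O(dL/N)\le\zeta^2$. Since
$$\frac{\|u\|_{\Lambda_h}^2}N=\zeta^2+\frac1N\sum_i(u^\top\phi_{i,h})^2,$$
this proves (G2).

**(G3).** Functions in $\mathcal F$ are bounded by $2$ and are $O(N^3)$-Lipschitz in $O(d^2)$ parameters of size at most $N^3$. Their covering number $\mathcal N$ at sup-norm radius $1/N$ therefore satisfies $\log\mathcal N=O(d^2L)$.

For such a class, Jin et al. (2020, Lemma D.4) give the following bound for all $f\in\mathcal F$, with probability at least $1-\delta/N$:
$$\Big\|\sum_i\phi_{i,h}\big(f(s_{i,h+1})-\mathbb P_hf(s_{i,h},a_{i,h})\big)\Big\|_{\Lambda_h^{-1}}^2\le16\Big(\frac d2\log\frac{N+\beta}\beta+\log\frac{\mathcal NN}\delta\Big)+\frac8\beta.$$
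The right side is $O(d^2L)$. The ridge bias has $\Lambda_h$-norm at most $\sqrt\beta\|w_h(f)\|\le4\sqrt{\beta d}$. The total error is thus $O(d\sqrt\iota)\le\beta/2$. ∎

## Appendix B: Analysis of the Moment-Matching Actor

### B.1 Proof of Lemma 4.1

**The conjugate is bounded.** Let $\Psi^*(m)=\max_\vartheta\{m^\top\vartheta-\Psi(\vartheta)\}$, with maximizer $\vartheta_m$. Since $\Psi$ is smooth and strongly convex, $\nabla^2\Psi^*(m)=(\nabla^2\Psi(\vartheta_m))^{-1}$.

For $m\in\mathcal K$,
$$m^\top\vartheta\le\widehat\rho_h(\max_a\phi^\top\vartheta)\le\Psi(\vartheta)-\tfrac{\zeta^2}2\|\vartheta\|^2.$$
Together with $\Psi(0)=\log|\mathcal A|$, this gives
$$-\log|\mathcal A|\le\Psi^*(m)\le-\tfrac{\zeta^2}2\|\vartheta_m\|^2\le0.\tag{10}$$
Hence $\|\vartheta_m\|\le\sqrt{2\log|\mathcal A|}/\zeta\le N$. The optimality condition then gives
$$\|\widehat\rho_h(\phi_{\vartheta_m})-m\|=\zeta^2\|\vartheta_m\|\le\zeta\sqrt{2\log|\mathcal A|}.\tag{11}$$

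**Acceptance.** Since $3d\tau\le1$, we have $m(z)\in\mathcal K$ for all $z\in[0,3\tau]^p$. Fix all coordinates of $z$ except $z_j$, and write $\varphi(z_j)=\Psi^*(m(z))$. This function is convex. By (10), its values on $[0,3\tau]$ lie in $[-\log|\mathcal A|,0]$.

Comparing derivatives with the chords on $[0,\tau]$ and $[2\tau,3\tau]$ gives $\varphi'(\tau)\ge-\log|\mathcal A|/\tau$ and $\varphi'(2\tau)\le\log|\mathcal A|/\tau$. With $F=\nabla^2\Psi(\vartheta_{m(z)})$, it follows that
$$\mathbb E_{z_j}\|v_j-m_0\|_{F^{-1}}^2=\frac1\tau\int_\tau^{2\tau}\varphi''\le\frac{2\log|\mathcal A|}{\tau^2}.$$
The sum tested in step 4 therefore has mean at most $d\sqrt{2\log|\mathcal A|}/\tau\le d\sqrt\iota/(2\tau)$. Markov's inequality gives the acceptance probability.

**Proof of (5).** By (G1), (11) and (2), the vector $\rho_h(\phi_\vartheta)$ is within $\zeta(2+\sqrt{2\log|\mathcal A|})\le\kappa\nu$ of
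$$\Big(1-\sum_jz_j\Big)\rho_h(\phi_{\theta_h})+\sum_jz_jv_j.$$
Take the inner product with $w_h(f)$. Each $v_j$ is a convex combination of features, so $v_j^\top w_h(f)\ge0$. Also, $\sum_jz_j\le2d\tau=1/(4HR)$. By (1), this proves (5) for $h'=h+1$.

For $h'>h+1$, apply that case to $s\mapsto\mathbb E[f(s_{h'})\mid s_{h+1}=s]$, which the update does not change. For $h'\le h$, the state laws do not change.

**Proof of (6).** The spanner property, Cauchy–Schwarz and the acceptance test give
$$\widehat\rho_h\big(\max_au^\top\phi-\min_au^\top\phi\big)=\max_{v,v'\in\mathcal K}u^\top(v-v')\le4\sum_j|u^\top(v_j-m_0)|\le\frac{4d\sqrt\iota}\tau\sqrt{u^\top Fu}.$$
The matrix $F-\zeta^2I$ is an average of feature covariances under $\pi_\vartheta$. Hence $u^\top Fu\le\widehat\rho_h(q_{\vartheta,u})+\zeta^2$. At each state,
$$\max_a|u^\top\phi|\le\max_au^\top\phi-\min_au^\top\phi+\sqrt{q_{\vartheta,u}}.$$
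Combining these facts gives
$$\widehat\rho_h(\max_a|u^\top\phi|)\le\frac{5d\sqrt\iota}\tau\sqrt{\widehat\rho_h(q_{\vartheta,u})+\zeta^2}.$$
Now (G1) and (G2) give (6), since $5\sqrt2+1\le9$. ∎

**Inexact minimization.** Moving $\vartheta$ by at most $\zeta$ moves $\phi_\vartheta$ by at most $\zeta$. It changes every action probability, and hence $F$, by a factor of at most $e^{2\zeta}$. The norm bound, the acceptance bound and the proof of (5) have room for these changes. The proof of (6) does not use optimality.

### B.2 Proof of Lemma 4.2

Define
$$\overline\rho_h=(1-\alpha)\rho_h+\alpha\mu_h,\qquad \underline\rho_h=(1-\alpha)\rho_h+\alpha(1-g_h)\mu_h,$$
$$m_h=(1-\alpha)\rho_h(\phi_{\theta_h})+\alpha\mu_h\big((1-g_h)\phi_{\widetilde\theta_h}\big).$$
Then $\underline\rho_h\le\overline\rho_h$ are nonnegative measures of mass at most one. By (1) and (7), $\overline\rho_{h+1}(f)=m_h^\top w_h(f)$.

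**Descent.** Consider the cross-entropy loss
$$L_h(\vartheta)=\underline\rho_h\Big(\log\sum_ae^{\phi^\top\vartheta}\Big)-m_h^\top\vartheta.$$
It is nonnegative and $1$-smooth, with $L_h(0)\le\log|\mathcal A|$ and $\nabla L_h(\vartheta)=\underline\rho_h(\phi_\vartheta)-m_h$. By (G1) and (8),
$$\|\widehat\nabla_h(\vartheta)-\nabla L_h(\vartheta)\|\le2\zeta+4\kappa\nu\le5\kappa\nu\qquad\text{for }\|\vartheta\|\le N^3.$$
A step taken from such a point with $\|\widehat\nabla_h\|>20\kappa\nu$ decreases $L_h$ by at least
$$\tfrac12\|\widehat\nabla_h\|^2-5\kappa\nu\|\widehat\nabla_h\|\ge\tfrac14\|\widehat\nabla_h\|^2.$$
The squared step lengths therefore sum to at most $4\log|\mathcal A|$. By (2), the distance travelled is at most $4\log|\mathcal A|/(20\kappa\nu)\le N$. By induction, all iterates stay in the region where the gradient bound applies.

There are at most $4\log|\mathcal A|/(20\kappa\nu)^2<N$ steps. The loop thus ends by its gradient test, and
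$$\|\underline\rho_h(\phi_{\theta'_h})-m_h\|\le25\kappa\nu.$$

**Propagation.** We show by induction that $\rho'_h(f)\ge\overline\rho_h(f)-25(h-1)\sqrt d\,\kappa\nu$ for all $f:\mathcal S\to[0,1]$. Equality holds for $h=1$.

For the inductive step, the function $f'=\phi_{\theta'_h}^\top w_h(f)$ takes values in $[0,1]$. Therefore
$$\rho'_{h+1}(f)=\rho'_h(f')\ge\underline\rho_h(f')-25(h-1)\sqrt d\,\kappa\nu\ge m_h^\top w_h(f)-25h\sqrt d\,\kappa\nu.$$
Since $m_h^\top w_h(f)=\overline\rho_{h+1}(f)$, the induction is complete. ∎

## Appendix C: Analysis of the Critics

### C.1 Proof of Lemma 5.1

Fix $(k,h,s,a)$ and omit these arguments. Let $T=r_h+\mathbb P_h\widehat V_{k,h+1}=\phi^\top w$, where $w=\upsilon_h+w_h(\widehat V_{k,h+1})$.

Since $\widehat V_{k,h+1}$ takes values in $I_{h+1}$, we have $\|w\|\le B\sqrt d$. Moreover, $T$ lies in $I_h$ at distance between $1$ and $B$ from each endpoint.

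**Noise and bias.** We have $\phi^\top\omega-T=X-\frac1n\phi^\top\Sigma^{-1}w$, where
$$X=\sum_i\phi^\top\Sigma^{-1}\phi_{i,h}\big(\widehat V_{k,h+1}(s_{i,h+1})-\mathbb P_h\widehat V_{k,h+1}(s_{i,h},a_{i,h})\big).$$
Under $\mathbb E_{k,h}$, the function $\widehat V_{k,h+1}$ is fixed and the summands are independent and centered. Thus $\mathbb EX=0$ and $\mathbb EX^2\le v:=B^2\ell/4$.

The ridge term has absolute value at most $B\sqrt{d\ell/n}\le B^2\ell+d/n$. The unclipped estimate therefore equals $T+X+b$, for a conditionally deterministic $b$ with
$$8v\le b\le4B^2\ell+2d/n.$$
The margins of $I_h$ around $T$ give
$$\mathrm{Clip}_{[-B,1]}(X+b)\le-\xi\le\mathrm{Clip}_{[-1,B]}(X+b).$$

Define $\chi(y)=\eta^{-1}\big(\exp(-\eta\,\mathrm{Clip}_{[-B,1]}(y))-1\big)$. Then
$$e^{\eta\xi}\le1+\eta\chi(X+b),\qquad e^{-\eta\xi}\le1+\eta\chi(-X-b).$$
The function $\chi$ is nonincreasing and $3$-Lipschitz. It also satisfies $\chi(y)\le y^2-y$. On $[-B,1]$ this follows from $e^x\le1+x+x^2$ for $x\le1$. Moving away from that interval, $\chi$ is constant and $y^2-y$ increases.

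**Optimism.** If $b\le1/2$, then $\mathbb E\chi(X+b)\le v+b^2-b\le0$. If $b>1/2$, then
$$\chi(X+b)\le\chi(b/2)+3(-X-b/2)_+\le-\frac3{16}+\frac{3X^2}{2b}.$$
Here we used $\chi(b/2)\le\chi(1/4)$ and $(x-c)_+\le x^2/(4c)$. The right side has nonpositive mean because $b\ge8v$.

**Error bound.** We have
$$\mathbb E\chi(-X-b)\le\mathbb E\chi(-X)+3b\le v+3b\le13B^2\ell+6d/n.$$
Multiplying by $\eta=1/B\le1/3$ proves the claim when $\ell\le1$. When $\ell>1$, use $e^{-\eta\xi}\le e$. ∎

### C.2 Proof of Lemma 5.2

Regression targets bounded by $2$ give weights of norm at most $2N/\beta\le N$. Hence $\|\widetilde\theta_h\|\le N^2$, and $U_h\in\mathcal F$ with $M=(\beta/\kappa)\Lambda_h^{-1/2}$.

The ridge bias of the reward term has $\Lambda_h$-norm at most $\sqrt{\beta d}\le\beta/2$. With (G3), this gives
$$\big|\phi^\top\omega_h-\sigma r_h/H-\mathbb P_hU_{h+1}\big|(s,a)\le b_h(s).\tag{12}$$
A softmax at inverse temperature $N$ loses at most $\log|\mathcal A|/N$ against the maximum. Also, $b_h\ge\beta/\sqrt{2dN}$, because $\|\phi\|\ge d^{-1/2}$ and $\|\Lambda_h\|\le2N$. Therefore
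$$\phi_{\widetilde\theta_h}(s)^\top\omega_h\ge\max_a\phi(s,a)^\top\omega_h-b_h(s).\tag{13}$$

**Parts 1 and 2.** Let $\mathbb P_h^\pi$ and $r_h^\pi$ denote averages over $a\sim\pi_h(\cdot\mid s)$. With terminal values zero, define
$$G_h^\pi=g_h+(1-g_h)\mathbb P_h^\pi G_{h+1}^\pi,$$
$$W_h^\pi=(1-\sigma)g_h+(1-g_h)\big[\sigma r_h^\pi/H+\mathbb P_h^\pi W_{h+1}^\pi\big].$$
Then $G_1^\pi(s_1)=G(\pi)$. The bracket lies in $[0,1]$, so clipping its estimate to $[0,1]$ increases neither one-sided error. By (12) and (13),
$$|U_h-W_h^{\widetilde\pi}|\le(1-g_h)\big(b_h+\mathbb P_h^{\widetilde\pi}|U_{h+1}-W_{h+1}^{\widetilde\pi}|\big),$$
$$(W_h^\pi-U_h)_+\le(1-g_h)\big(2b_h+\mathbb P_h^\pi(W_{h+1}^\pi-U_{h+1})_+\big).$$
Backward induction with (9) gives, for every $\pi$,
$$|U-W_1^{\widetilde\pi}(s_1)|\le\kappa G(\widetilde\pi),\qquad W_1^\pi(s_1)-U\le2\kappa G(\pi).\tag{14}$$

In mode $0$, $W_1^\pi(s_1)=G(\pi)$. Part 1 follows because $\kappa\le1/4$.

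In mode $1$, we have $V_1^\pi(s_1)/H-G(\pi)\le W_1^\pi(s_1)\le V_1^\pi(s_1)/H$. Applying (14) with $\pi=\pi^\star$ gives $\mathrm{SubOpt}(\widetilde\pi)/H\le(1+3\kappa)\sup_\pi G(\pi)$. This proves part 2.

**Part 3.** Fix a unit vector $u$ and let $f_h=(1-g_h)\phi_\vartheta^\top u$. For $j=h-1,\dots,1$, define
$$f_j=(1-g_j)\phi_{\widetilde\theta_j}^\top\widehat w_j(f_{j+1}),\qquad f_j^\circ=(1-g_j)\phi_{\widetilde\theta_j}^\top w_j(f_{j+1}).$$
Where $g_j<1$ we have $b_j\le\kappa$. Backward induction with (G3) shows that, at those states,
$$|\phi_{\widetilde\theta_j}^\top\widehat w_j(f_{j+1})|\le1+(h-j)\kappa\le2,$$
and hence that $f_j\in\mathcal F$. By (G3) and (9), $|f_j-f_j^\circ|\le\kappa g_j$.

The recursions for $\widehat\mu$ and $\mu$ give $\widehat\mu_h(f_h)=\mu_1(f_1)$ and $\mu_{j+1}(f_{j+1})=\mu_j(f_j^\circ)$. Telescoping,
$$|(\widehat\mu_h-\mu_h)(f_h)|\le\sum_{j<h}\mu_j(|f_j-f_j^\circ|)\le\kappa\sum_{j=1}^H\mu_j(g_j)=\kappa G(\widetilde\pi).$$
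Taking the supremum over $u$ proves part 3. ∎

## Appendix D: Proof of Theorem 6.1

Let $\Delta_{k,h}=\widehat V_{k,h}-V_h^{\pi_{k+1/2}}$. At $s_1$, decompose
$$V_1^\star-V_1^{\pi_{k+1}}=\underbrace{V_1^\star-\widehat V_{k,1}}_{\rm(I)}+\underbrace{\Delta_{k,1}}_{\rm(II)}+\underbrace{V_1^{\pi_{k+1/2}}-V_1^{\pi_{k+1}}}_{\rm(III)}.$$
The soft backup and (3) give the identity
$$\widehat Q_{k,h}(s,a)-\widehat V_{k,h}(s)=\frac1\eta\log\frac{\pi_{k+1/2,h}(a\mid s)}{\pi_{k,h}(a\mid s)}.\tag{15}$$

**Bounding Term (I).** Telescoping along a trajectory of $\pi^\star$ and using (15),
$$\mathrm{(I)}=\sum_h\mathbb E_{\pi^\star}\Big[\xi_{k,h}(s_h,a_h)+\frac1\eta\log\frac{\pi_{k+1/2,h}(a_h\mid s_h)}{\pi_{k,h}(a_h\mid s_h)}\Big].$$
By (4), the logarithmic terms sum over $k$ and $h$ to at most $H\log|\mathcal A|/\eta+K\varepsilon_{\rm proj}$.

Put $Y_{k,h}=\mathbb E_{\pi^\star}\xi_{k,h}(s_h,a_h)$. Jensen's inequality and Lemma 5.1 give $\mathbb E_{k,h}e^{\eta Y_{k,h}}\le1$. Reveal the groups with $k$ increasing and, within each episode, $h$ decreasing. The tower property then gives $\mathbb E\exp(\eta\sum_{k,h}Y_{k,h})\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
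$$\sum_k\mathrm{(I)}\le3H^2\log|\mathcal A|+K\varepsilon_{\rm proj}+3H\log(2/\delta).$$

**Bounding Term (II).** By (15),
$$\eta\Delta_{k,h}(s)=\mathbb E_{a\sim\pi_{k+1/2,h}(\cdot\mid s)}\Big[\eta\,\mathbb P_h\Delta_{k,h+1}-\eta\xi_{k,h}-\log\frac{\pi_{k+1/2,h}}{\pi_{k,h}}\Big].$$
Exponentiating and applying Jensen's inequality twice gives
$$e^{\eta\Delta_{k,h}(s)}\le\sum_a\pi_{k,h}(a\mid s)\,e^{-\eta\xi_{k,h}(s,a)}\,\big[\mathbb P_he^{\eta\Delta_{k,h+1}}\big](s,a).\tag{16}$$
The right side averages over $\pi_k$, the policy that generated the batch.

Let $(s,a)$ be an independent step-$h$ draw from $\pi_k$. By the Sherman–Morrison formula,
$$\frac{\ell_{k,h}}{1+\ell_{k,h}}=\phi^\top(\Sigma_{k,h}+\phi\phi^\top)^{-1}\phi.$$
This is one of $n+1$ exchangeable leverage scores whose sum is at most $d$, an argument also used by Forster and Warmuth (2002). Given the earlier episodes, we therefore have $\mathbb E\min\{1,\ell_{k,h}(s,a)\}\le2d/n$.

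Let $z_h$ be the expectation of $\mathbb E_{\pi_k}e^{\eta\Delta_{k,h}(s_h)}$ given the earlier episodes. The function $\Delta_{k,h+1}$ is determined by $\pi_k$ and groups $h+1,\dots,H$. It also satisfies $e^{\eta\Delta_{k,h+1}}\le e^{2/3}<2$. Applying Lemma 5.1 to (16) gives
$$z_h\le z_{h+1}+2\Big(\frac{26Bd}n+\frac{2d}n\Big)\le z_{h+1}+\frac{54Bd}n.$$
Since $z_{H+1}=1$, we get $z_1\le\exp(54BHd/n)$. The tower property over episodes and Markov's inequality show that, with probability at least $1-\delta/2$,
$$\sum_k\mathrm{(II)}\le\frac{54B^2HdK}n+B\log\frac2\delta=\frac{486\,dH^4K}N+3H\log\frac2\delta.$$

**Bounding Term (III).** By (4), the trajectory law of $\pi_{k+1}$ is at least $e^{-\eta\varepsilon_{\rm proj}}$ times that of $\pi_{k+1/2}$. Returns lie in $[0,H]$, so $\mathrm{(III)}\le H\eta\varepsilon_{\rm proj}=\varepsilon_{\rm proj}/3$.

**Putting Everything Together.** Replacing $\pi_{k+1}$ by $\pi_k$ changes the sum over $k$ by at most $H\le2H\log(2/\delta)$. Adding the three bounds and dividing by $K$ proves the theorem. ∎

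## Appendix E: Proof of Theorem 6.2

Apply Lemma 3.1 conditionally to each batch. With probability at least $1-\delta$, all batches are good, and we work on this event. A superscript $t$ refers to step 2 of round $t$. Put
$$\gamma=\frac\nu{4H},\qquad \varepsilon_0=26H\sqrt d\,\kappa\nu.$$

**Stopping implies optimality.** If $U\le4R\nu$, parts 1 and 2 of Lemma 5.2 bound the suboptimality of the output by $16HR\nu=\epsilon$. It remains to show that some round stops. Suppose that none does.

In every round we then have $\alpha\le1/(4R)$. Part 1 of Lemma 5.2 gives
$$\nu/2\le\alpha G(\widetilde\pi)\le2\nu,\tag{17}$$
and part 3 then verifies (8). By induction over the updates, all actor parameters $\theta_h$ have norm at most $N$, and Lemmas 4.1 and 4.2 apply throughout.

**Coverage is retained.** Between the critic batches of rounds $t$ and $t+1$, there are one MIX update and $H$ SPREAD updates. For every $f:\mathcal S\to[0,1]$, Lemmas 4.1 and 4.2 give
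$$\rho_h^{t+1}(f)\ge\Big(1-\frac1{2R}\Big)\rho_h^t(f)+\frac34\alpha^t\mu_h^t(f)-\varepsilon_0.\tag{18}$$
Dropping the middle term and iterating yields
$$\rho_h^{t'}(f)\le2\rho_h^t(f)+2R\varepsilon_0\qquad\text{for }t'\le t\le R.\tag{19}$$

**The current policy is rarely interrupted.** After SPREAD at step $h$, the rest of that sweep changes neither $\rho_h$ nor $\theta_h$. Hence (6) holds for the policy that draws the critic batch.

For unit $u$, (G2) and $\zeta^2\le\|u\|_{\Lambda_h}^2/N$ give
$$\rho_h^t(\max_a|u^\top\phi|)\le\sqrt3\,C\,\|u\|_{\Lambda_h}/\sqrt N.$$
By homogeneity, this holds for all $u$. Take $u=\Lambda_h^{-1/2}Z$ with $Z$ standard Gaussian, and average over $Z$. Since $\mathbb E|u^\top\phi|=\sqrt{2/\pi}\,\|\phi\|_{\Lambda_h^{-1}}$ and $\mathbb E\|Z\|\le\sqrt d$, we obtain
$$\rho_h^t\big(\max_a\|\phi\|_{\Lambda_h^{-1}}\big)\le3C\sqrt{d/N}.$$
Now use $C\le144d^2H^2\beta\sqrt\iota$ and $\gamma\ge\epsilon/(128H^3\beta)$. This gives
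$$\rho_h^t(g_h^t)\le\frac{3C\beta\sqrt d}{\kappa\sqrt N}\le\frac{432\,\epsilon}{\iota^2H^3\beta^{3/2}}=O\Big(\frac\gamma{\iota^2\sqrt\beta}\Big).$$
The parameter choices also give $R\varepsilon_0\le208\gamma/\sqrt{\beta\iota}$. For sufficiently large $c_0$, we conclude that $\varepsilon_0\le\gamma/2$ and, by (19),
$$\rho_h^{t'}(g_h^t)\le\frac\gamma{\sqrt{2\beta}}\qquad\text{for all $h$ and }t'\le t\le R.\tag{20}$$

**Each round adds coverage.** Recall that $G(\widetilde\pi)=\sum_h\mu_h(g_h)$. By (17) and (18), every round $t<R$ has a step $h$ with
$$\rho_h^{t+1}(g_h^t)\ge\frac{3\nu}{8H}-\varepsilon_0\ge\gamma.\tag{21}$$
This step cannot be $h=1$, because $\rho_1$ never changes and (20) holds.

**Counting the rounds.** There are $R-1=H\beta$ such rounds. Hence some $h\ge2$ satisfies (21) in $\beta$ rounds $t_1<\dots<t_\beta$.

Let $x_i$ be the mean feature at step $h-1$ of the policy that draws the critic batch in round $t_i+1$. Let $y_i=w_{h-1}(g_h^{t_i})$. Then $\|x_i\|\le1$ and $\|y_i\|\le\sqrt d$. By (1), (20) and (21),
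$$x_i^\top y_i\ge\gamma,\qquad 0\le x_j^\top y_i\le\frac\gamma{\sqrt{2\beta}}\quad\text{for }j<i.$$

Set $\Gamma_i=\frac{\gamma^2}{2d}I+\sum_{j<i}x_jx_j^\top$. Then $\|y_i\|_{\Gamma_i}^2\le\gamma^2$, so Cauchy–Schwarz gives $\|x_i\|_{\Gamma_i^{-1}}\ge1$. The determinant therefore at least doubles from $\Gamma_i$ to $\Gamma_{i+1}$. Bounding it by the trace gives
$$2^{\beta}\le\frac{\det\Gamma_{\beta+1}}{\det\Gamma_1}\le\Big(1+\frac{2\beta}{\gamma^2}\Big)^d.$$
Since $\beta=d\iota$, this implies $2^\iota=O(H^6d^3\iota^3/\epsilon^2)$, which is false for sufficiently large $c_0$.

Some round must therefore stop, and the output is $\epsilon$-optimal. The algorithm draws at most $R(H+1)$ batches, for a total of $O(H^{18}\beta^{17}/\epsilon^2)$ trajectories. ∎
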